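# Certified Unlearning of Linear and Linearized Models at the Square Root of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Forget set gradients can make certified unlearning cheaper than retraining. To remove a fraction $r_f$ of the data and reach excess risk $e$, the Variance-Reduced Unlearning (VRU) algorithm uses about $d\,r_f^2e_0/(\varepsilon^2e)$ gradients, against $e_0/e$ for retraining. This guarantee gives no gain once the dimension $d$ exceeds $\varepsilon^2/r_f^2$.

We determine the minimax cost for regularized models whose $k$ outputs are linear in the parameters. These include logistic regression, last-layer fine-tuning and linearized neural networks. With condition number $\kappa\ge2$ and $d\ge k\kappa$, the cost in retain samples is
$$\tilde\Theta\Big(\min\Big\{\frac{e_0}{e},\ \ k\kappa^2r_f^2\,\frac{e_0}{e}+\kappa r_f\sqrt{\frac{d\,e_0}{e}}\Big\}\Big).$$
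This holds for every $k$ and every $\varepsilon\in[0,1]$ in the low-error regime, and at every non-trivial accuracy when $k$ and $\varepsilon>0$ are constants. The number of outputs replaces the number of parameters in the $1/e$ term, the dimension enters only through a square root, and $\varepsilon$ does not appear. The algorithm needs no change to training and no stored state besides the model. For well-conditioned models with few outputs and at most as many parameters as training points, it removes any $m$ points at statistical accuracy for the price of $\tilde O(m)$ gradients.

## 1 Introduction

Machine unlearning removes a *forget set* from a trained model. In the $(\varepsilon,\delta)$ framework (Ginart et al., 2019), the result must be statistically indistinguishable from a model built from the *retain set* alone. Retraining always meets this requirement, so the question is how much cheaper unlearning can be at equal accuracy.

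Van Waerebeke et al. (2026) showed that the forget set helps. At the trained model, the forget gradient determines the full retain gradient. Their VRU algorithm uses this vector as a control variate and then adds isotropic Gaussian noise. For well-conditioned losses, its cost relative to retraining is about $d\,r_f^2/\varepsilon^2$.

The factor $d$ confines this gain to small models or very small requests. If one percent of the data is removed and $\varepsilon=1$, the gain is gone at ten thousand parameters. The same factor obstructs the extension to the neural tangent regime that those authors propose. It arises because the noise has to cover, in every direction, an optimization error that could point in any one of them.

**Contributions.** We study models that are linear in their parameters, a class that contains the experiments of Van Waerebeke et al. (2026) and linearized networks. Write $u=r_f^2e_0/e$ and, for this summary, treat $k$ and $\kappa$ as constants. We:

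- Introduce Re-Anchored Unlearning (RAU), which lowers the cost from $\tilde O(du/\varepsilon^2)$ to $\tilde O(1+u+\sqrt{du})$, even for $\varepsilon=0$ (Theorem 4.1).
- Deduce that, for $d\le N$, any $m$ of $N$ training points can be removed at statistical accuracy for the cost of reading them, up to logarithms (Corollary 4.2).
- Prove a lower bound for all algorithms, including those that know the whole forget distribution and have unlimited computation (Theorem 4.3). In the low-error regime it matches the better of RAU and retraining in $d,k,\kappa,r_f$ and $e$ simultaneously (Corollary 4.4).

## 2 Related Works

*Certified unlearning of a given model usually combines an update with noise calibrated to a distance.* The update may be retain set descent (Neel et al., 2021) or a second-order step (Guo et al., 2020; Doikov and Koloskova, 2026). Van Waerebeke et al. (2025) introduced the minimax comparison with retraining, and proved that methods without the forget set gain nothing at small $e$. VRU (Van Waerebeke et al., 2026) is the closest work to ours. We take from it the setting, the stationarity identity, and the use of the SVRG estimator of Johnson and Zhang (2013). Methods that redesign training and store intermediate results (Bourtoule et al., 2021; Ullah et al., 2021) use resources that are unavailable here.

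*Other minimax results address different questions.* Regehr et al. (2026) determine the statistical price of unlearning up to the condition number, and leave computational constraints open. Xie et al. (2026) use the same information as we do and obtain optimal estimation rates for least squares. They require no indistinguishability, and they assume more retain samples than parameters.

*Linear structure is known to help in differential privacy.* Isotropic noise moves a linear prediction by an amount that is independent of $d$ (Jain and Thakurta, 2014). We use this fact to build an anchor. Our last phase resembles objective perturbation (Chaudhuri et al., 2011), and our construction for $\varepsilon=0$ follows the idea of amplification by iteration (Feldman et al., 2018).

*Subsampling error can be removed from a sampler.* Known approaches use control variates in piecewise deterministic processes (Bierkens et al., 2019), Poisson auxiliary variables (Zhang and De Sa, 2019), or covariance corrections (Das et al., 2023). Chen et al. (2026) obtain high accuracy from stochastic gradients. Their cost is governed by the Euclidean norm of the gradient noise, which is too coarse for our purpose. We prove the sampling lemma we need by combining Poisson auxiliary variables with the proximal sampler (Lee et al., 2021) and its entropy analysis (Chen et al., 2022).

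## 3 Problem Statement

Let $\mathcal D=r_f\mathcal D_f+(1-r_f)\mathcal D_r$, with $r_f\in(0,1)$. Write $\mathcal L(\theta,\mathcal D)=\mathbb E_{\xi\sim\mathcal D}\,\ell(\theta,\xi)$ and $\mathcal L_r=\mathcal L(\cdot,\mathcal D_r)$. The minimizers of $\mathcal L(\cdot,\mathcal D)$ and $\mathcal L_r$ over $\mathbb R^d$ are $\theta^*$ and $\theta_r^*$. The excess risk is $\Delta(\theta)=\mathcal L_r(\theta)-\mathcal L_r(\theta_r^*)$.

**Assumption 3.1 (Linear model with $k$ outputs).** A data point $\xi$ consists of a matrix $X_\xi\in\mathbb R^{k\times d}$, with $k\le d$ and $\|X_\xi\|_{\rm op}\le1$, and a convex, $L$-Lipschitz, $(\beta-\mu)$-smooth function $\phi_\xi:\mathbb R^k\to\mathbb R$. The loss is
$$\ell(\theta,\xi)=f_\xi(\theta)+\tfrac\mu2\|\theta\|^2,\qquad f_\xi(\theta)=\phi_\xi(X_\xi\theta).$$

For a linearized network, $X_\xi$ is the rescaled Jacobian of the outputs at initialization, and $\theta$ is the displacement of the weights. We assume nothing else about $\mathcal D_r$ or $\mathcal D_f$. Set
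$$\kappa=\beta/\mu,\qquad e_0=L^2/\mu,\qquad R=2r_fL/\mu,\qquad u=r_f^2e_0/e .$$

**Class of unlearning algorithms.** An algorithm receives the public parameters $(d,k,\mu,\beta,L,r_f,e,\varepsilon,\delta)$, the model $\theta^*$, and independent samples from $\mathcal D_r$. It also receives the full forget gradient $\nabla\mathcal L(\theta^*,\mathcal D_f)$, as does the implemented version of VRU (Van Waerebeke et al., 2026, Algorithm 2).

Write $Y\approx_{\varepsilon,\delta}Y'$ if $\mathbb P[Y\in S]\le\exp(\varepsilon)\,\mathbb P[Y'\in S]+\delta$ for all measurable $S$, and the same holds with $Y$ and $Y'$ exchanged.

**Definition 3.2 ($(\varepsilon,\delta)$-unlearning).** An algorithm $\mathcal U$ achieves $(\varepsilon,\delta)$-unlearning if there is a randomized map $\mathcal A$, depending only on $\mathcal D_r$ and the public parameters, such that $\mathcal U(\mathcal D_r,\mathcal D_f)\approx_{\varepsilon,\delta}\mathcal A(\mathcal D_r)$ for all $\mathcal D_r,\mathcal D_f$.

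**Convergence times.** A *pass* on $\xi$ consists of one product with $X_\xi$, one evaluation of $\nabla\phi_\xi$ and one product with $X_\xi^\top$, each at an arbitrary vector. It has the price of one gradient. Let $T_e^\star$ be the least $T$ such that some $(\varepsilon,\delta)$-unlearning algorithm, using at most $T$ retain samples and $T$ passes on them, has $\mathbb E\Delta\le e$ on every instance. Retraining by projected SGD gives $T_e^\star=O(e_0/e)$ (Rakhlin et al., 2012).

**Notation.** We take $0<e\le e_0$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, let
$$p=\Big\lceil C_0\log\frac{2d\kappa e_0}{e\,\delta\,r_f}\Big\rceil .$$
The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $p$. Closed Euclidean balls are written $\mathbb B(\theta,\rho)$, and $\operatorname{clip}(v)=v/\max\{1,\|v\|\}$. The letters $g,g_i,g_i'$ denote fresh standard Gaussian variables of the appropriate dimension.

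## 4 Main Results

Section 4.1 presents the algorithm and Section 4.2 its cost. Section 4.3 compares it with earlier methods, and Section 4.4 gives the lower bound. The proofs are in the appendices.

### 4.1 Introducing the RAU Algorithm

Given an anchor $a$ and an estimate $G$ of $\nabla\mathcal L_r(a)$, consider the gradient estimator
$$\widetilde\nabla_{a,G}(\theta,\xi)=\nabla\ell(\theta,\xi)-\nabla\ell(a,\xi)+G.\tag{1}$$
VRU takes $a=\theta^*$ and
$$G=G^*:=-\tfrac{r_f}{1-r_f}\nabla\mathcal L(\theta^*,\mathcal D_f)=\nabla\mathcal L_r(\theta^*).$$
This pair depends on the forget set, so the final optimization error has to be hidden. RAU first replaces it by a pair $(a,G)$ that is already certified. The optimization that follows is post-processing and needs no noise.

**A noisy anchor is still a good anchor.** The ridge term contributes no variance to (1). The variance therefore depends on $a$ only through the predictions $X_\xi a$. Isotropic noise of scale $\sigma$ moves $a$ by $\sigma\sqrt d$, but it moves a prediction by only $\sigma\sqrt k$.

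**Releasing the gradient at the new anchor.** We need the mean of $\nabla f_\xi(a)-\nabla f_\xi(\theta^*)$. These vectors have the form $X_\xi^\top v$ with $\|v\|\lesssim\beta R$. Their second moment is thus dominated by a multiple of $\mathbb E[X_\xi^\top X_\xi]$. This matrix has trace at most $k$ and does not depend on the forget set, so we use it to shape the noise.

The error of a minibatch average can be as large as the noise that we can afford, so the Gaussian mechanism does not apply. We instead draw a Gaussian vector centred at the *unknown exact mean*. Algorithm 3 does this by alternating a biased selection of noisy linear measurements with a regression that ignores the selection. The selection bias produces the required shift.

The parameters are
$$\sigma=\frac{R}{\sqrt{kp}},\qquad B=8\beta R,\qquad \tau=\sqrt{32p},\qquad K=\lceil2p(5+2\log d)\rceil .$$
The routine $\mathrm{SGD}(a,G,n)$ starts at $\theta_0=0$ and iterates $\theta_{t+1}=\theta_t-\frac{2p}{\mu n}\widetilde\nabla_{a,G}(\theta_t,\xi_t)$. It returns the average of $\theta_0,\dots,\theta_{n-1}$ with weights proportional to $(1-p/n)^{n-1-t}$.

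> **Algorithm 1: RAU**
> 1. Compute $G^*$. Set $n=\lceil C_1p(k\kappa^2u+\kappa\sqrt{du}+\kappa)\rceil$, for a large absolute constant $C_1$.
> 2. Compute a coarse solution $\hat\theta$ as in Appendix A.4, and set $a=\hat\theta+\sigma g$.
> 3. Set $G=\mathrm{Release}(a,n)$.
> 4. Return the projection of $\mathrm{SGD}(a,G,n)$ onto $\mathbb B(0,L/\mu)$.

> **Algorithm 2: $\mathrm{Release}(a,n)$**
> 1. Draw $\xi_1,\dots,\xi_n\sim\mathcal D_r$ and set $M=16pI+2\sum_iX_{\xi_i}^\top X_{\xi_i}$.
> 2. For a fresh $\xi\sim\mathcal D_r$, define the random vector
> $$w=X_\xi^\top\operatorname{clip}\big([\nabla\phi_\xi(X_\xi a)-\nabla\phi_\xi(X_\xi\theta^*)]/B\big).$$
> 3. Return $G^*+\mu(a-\theta^*)+B\cdot\mathrm{Gauss}(w,M,n)$.

> **Algorithm 3: $\mathrm{Gauss}(w,M,n)$**
> 1. Draw $n$ copies $w_i$ of $w$. Set $\bar x=\frac1{2\tau}M^{-1}\sum_iw_i$ and draw $x\sim\mathcal N(\bar x,M^{-1})$.
> 2. Repeat $K$ times:
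>    - Draw a Poisson$(n)$ number of fresh copies $w_i$, and set $y_i=\langle w_i,x-\bar x\rangle+g_i$.
>    - Keep each $i$ independently with probability $\chi(y_i)$, where $\chi(y)=\min\{1,\max\{0,\frac12+\frac y{2\tau}\}\}$.
>    - Redraw $x$ from the Gaussian density proportional to $\exp\big(-\frac12x^\top Mx-\frac12\sum_{i\text{ kept}}(y_i-\langle w_i,x-\bar x\rangle)^2\big)$.
> 3. Return $\frac{2\tau}nMx$.
>
> The Poisson numbers are drawn in advance. If their sum exceeds $3nK$, return $0$.

### 4.2 Convergence Speed of the RAU Algorithm

**Theorem 4.1.** Under Assumption 3.1, RAU achieves $(\varepsilon,\delta)$-unlearning and $\mathbb E\Delta\le e$. It can be implemented with
$$T=\tilde O\Big(k\kappa^2r_f^2\,\frac{e_0}{e}+\kappa r_f\sqrt{\frac{d\,e_0}{e}}+k\kappa\min\{\kappa,\varepsilon^{-2}\}\Big)$$
retain samples and passes, and $\tilde O(Td)$ further arithmetic operations.

**Proof sketch.** The third term pays for an anchor that is certified and whose predictions are within $O(R)$ of those of $\theta^*$. Release then returns, up to negligible total variation, $\nabla\mathcal L_r(a)+Z$. The noise $Z$ is independent of $a$, its law does not depend on $\mathcal D_f$, and
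$$\mathbb E\|Z\|^2=\tilde O\big(\beta^2R^2(k/n+d/n^2)\big).$$
The last phase reaches excess risk of order $\mathbb E\|Z\|^2/\mu$. See Appendices A.5 and B.

### 4.3 Improvement Over Existing Methods

For $r_f\le1/2$, the guarantee of VRU is $\tilde O(\kappa^3du/\varepsilon^2)$. When $u\ge1$, the ratio of our bound to that one is, up to logarithms,
$$\frac{\varepsilon^2}{\kappa}\Big(\frac kd+\frac1{\kappa\sqrt{du}}\Big).$$
The ratio of our bound to the cost of retraining is then $\tilde O\big(k\kappa^2r_f^2+\kappa r_f\sqrt{de/e_0}\big)$. At high accuracy, the factor $r_f^2$ is therefore available in every dimension.

For a training set of $N$ points, the natural target is the worst-case statistical error $e=e_0/N$.

**Corollary 4.2.** Any $m<N$ of the $N$ training points can be $(0,\delta)$-unlearned, with expected excess risk $e_0/N$ on the remaining points, using
$$\tilde O\Big(m+k\kappa^2\Big(1+\frac{m^2}N\Big)+\kappa m\sqrt{d/N}\Big)$$
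passes, including those on the forget set. For constant $k,\kappa$ and $d\le N$, this is $\tilde O(m)$.

For example, take $d=N$ and $m=\sqrt N$. The bounds for VRU and for retraining are then at least of order $N$, as is the cost of one full retain gradient. RAU uses $\tilde O(\sqrt N)$ passes.

### 4.4 Optimality Among All Methods

**Theorem 4.3.** There is an absolute constant $c\in(0,1)$ with the following property. Let $\kappa\ge2$, $d\ge k\kappa$, $\varepsilon\le1$ and $\delta\le1/100$. Consider any $(\varepsilon,\delta)$-unlearning algorithm that sees $\theta^*$, the whole distribution $\mathcal D_f$, and $T\ge1$ retain samples, with unlimited computation. On some instance satisfying Assumption 3.1,
$$\mathbb E\Delta\ \ge\ c\,e_0\min\Big\{\frac1T,\ \ d\,r_f^2,\ \ \kappa^2r_f^2\Big(\frac kT+\frac d{T^2}\Big)\Big\}.$$

**Proof sketch.** A forget set can displace $\theta^*$ by about $R$ along any chosen coordinate. Undoing the displacement requires the retain curvature along that coordinate. With $T$ samples, a relative change of order $\kappa/T$ in this curvature cannot be detected. If the coordinate is one of $k\kappa$ that already carry random curvature, the same is true of a change of order $\sqrt{\kappa/T}$. Each forget set thus forces an error along one coordinate. Since the output law must be nearly the same for all forget sets, these errors add up.

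**Corollary 4.4.** Under the conditions of Theorem 4.3, let $e<c\,e_0\min\{1,dr_f^2\}$. If $e\le r_f^2e_0$, or if $k\min\{\kappa,\varepsilon^{-2}\}=O(1)$, then
$$T_e^\star=\tilde\Theta\Big(\min\Big\{\frac{e_0}e,\ \ k\kappa^2r_f^2\,\frac{e_0}e+\kappa r_f\sqrt{\frac{d\,e_0}e}\Big\}\Big).$$

The first condition on $e$ excludes only the trivial regimes, up to logarithms and factors of $\varepsilon$. With no retain sample, the output $0$ has excess risk at most $e_0/2$, and the Gaussian mechanism applied to $\theta^*$ has excess risk $\tilde O(dr_f^2e_0/\varepsilon^2)$.

### 4.5 Discussion

**The full forget gradient is essential.** In VRU, computing it is an implementation choice. Here it changes the complexity. An algorithm that can only sample from both distributions needs $\Omega(\min\{e_0/e,\,du\})$ samples (Remark A.6).

**Width has a price.** In the range of Corollary 4.4, no algorithm improves on retraining by more than a constant factor once $d\ge e_0/(\kappa^2r_f^2e)$. The worst-case gain for linearized models therefore disappears at infinite width. This statement concerns the worst features, and a particular architecture may be easier.

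**Exact training is not needed.** The upper bound uses only two facts about $\theta^*$: the vector $\nabla\mathcal L_r(\theta^*)$ is known, and its norm is at most $\mu R$. Both hold, with $R=3r_fL/\mu$, for any model whose full training gradient has been stored and has norm at most $r_fL$.

## 5 Conclusion

For models that are linear in their parameters, the linear dependence on dimension in variance-reduced unlearning can be reduced to a square root, and no further. The improvement comes from certifying the anchor and its gradient before optimizing.

Our results have three limits. For large $k$ and $e>r_f^2e_0$, the additive term in Theorem 4.1 may dominate, and we do not know whether it is necessary. The lower bound concerns sampling access to $\mathcal D_r$, so it does not cover budgets large enough to read a finite retain set. Finally, we treat linearized networks only, and we do not bound the effect of the linearization error on the certificate.

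## A Proofs of Main Theoretical Results

### A.1 Preliminaries

Write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. We call a quantity *negligible* if it is at most $2^{-p}$ times a fixed polynomial in $p,d,\kappa,e_0/e$ and $1/r_f$. By the choice of $C_0$, each negligible quantity below is at most
$$\delta_0=\min\{\delta/3,\ e/(100e_0)\}.$$

We use the following known facts.

**(F1)** Let $\pi$ be $\alpha$-strongly log-concave. For every law $\nu$,
$$\mathrm{KL}(\nu\|\pi)\le\tfrac1{2\alpha}\,\mathbb E_\nu\|\nabla\log(\nu/\pi)\|^2$$
(Bakry and Émery, 1985). Convolving both laws with $\mathcal N(0,tI)$ multiplies their KL divergence by at most $1/(1+\alpha t)$ (Chen et al., 2022, forward step in the proof of Theorem 3).

**(F2)** Let $Y$ be a sum of independent $d\times d$ matrices lying between $0$ and $bI$. By Tropp (2015, Theorem 5.1.1),
$$\mathbb E\lambda_{\max}(Y)\le2\lambda_{\max}(\mathbb EY)+b\log d.$$
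If $\mathbb EY=I$, then also $\mathbb P[\lambda_{\min}(Y)\le\frac12]\le d\exp(-1/(8b))$.

**(F3)** If $\mathbb E[Y'\mid Y]=0$ and $p\ge2$, then $\|Y+Y'\|_{L^p}^2\le\|Y\|_{L^p}^2+p\|Y'\|_{L^p}^2$ (Huang et al., 2022, Proposition 4.3). A centred Gaussian vector satisfies $\|Y\|_{L^p}^2\le p\,\mathbb E\|Y\|^2$.

**(F4)** The total variation distance between $\mathcal N(v,\Sigma)$ and $\mathcal N(v',\Sigma)$ is at most $\|\Sigma^{-1/2}(v-v')\|$. If $0<\varepsilon<1$ and $\|v-v'\|\le\varepsilon\sigma/(2\sqrt p)$, then $v+\sigma g\approx_{\varepsilon,2^{-p}}v'+\sigma g$ (Dwork and Roth, 2014, Theorem A.1).

**(F5)** A convex $\beta$-smooth function $f$ satisfies
$$\|\nabla f(x)-\nabla f(y)\|^2\le2\beta\,[f(x)-f(y)-\langle\nabla f(y),x-y\rangle].$$
For $\eta\le1/\beta$, the map $\theta\mapsto\theta-\eta\nabla\mathcal L_r(\theta)$ is $(1-\eta\mu)$-Lipschitz.

**Lemma A.1.** We have $\nabla\mathcal L_r(\theta^*)=G^*$, $\|\theta^*-\theta_r^*\|\le R$ and $\Delta(\theta^*)\le\mu R^2/2$. The ball $\mathbb B(0,L/\mu)$ contains $\theta_r^*$, projecting onto it does not increase $\Delta$, and $\Delta\le2e_0$ on it.

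*Proof.* The identity $\nabla\mathcal L(\theta^*,\mathcal D)=0$ gives the first claim. It also gives
$$\nabla\mathcal L_r(\theta^*)=r_f\big(\mathbb E_{\mathcal D_r}\nabla f_\xi(\theta^*)-\mathbb E_{\mathcal D_f}\nabla f_\xi(\theta^*)\big),$$
a vector of norm at most $\mu R$. Strong convexity gives the next two claims. Outside the ball, the radial derivative of $\mathcal L_r$ is at least $\mu\|\theta\|-L>0$. Inside it, $\Delta\le\|\nabla\mathcal L_r\|^2/(2\mu)\le2e_0$. ∎

### A.2 Optimization from an Anchor

Let $V(a)=\mathbb E_\xi\|\nabla f_\xi(a)-\nabla f_\xi(\theta_r^*)\|^2$. By smoothness, and by (F5) with Lemma A.1,
$$V(a)\le\beta^2\,\mathbb E_\xi\|X_\xi(a-\theta_r^*)\|^2,\qquad V(\theta^*)\le2\beta\Delta(\theta^*)\le\beta\mu R^2.\tag{2}$$

**Lemma A.2.** Fix $a,Z\in\mathbb R^d$ and $n\ge12p\kappa$. The output of $\mathrm{SGD}(a,\nabla\mathcal L_r(a)+Z,n)$ satisfies
$$\mathbb E\Delta\le2^{-p}e_0+\frac{6pV(a)}{\mu n}+\frac{3\|Z\|^2}\mu .$$

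*Proof.* Let $\eta=2p/(\mu n)\le1/(6\beta)$ and $\varrho=1-\eta\mu/2$. The estimator (1) equals
$$[\nabla\ell(\theta,\xi)-\nabla\ell(\theta_r^*,\xi)]-\zeta+Z,$$
where $\zeta$ is $\nabla f_\xi(a)-\nabla f_\xi(\theta_r^*)$ minus its mean. The mean of the estimator is $\nabla\mathcal L_r(\theta)+Z$. By (F5), its second moment is at most $3(2\beta\Delta(\theta)+V(a)+\|Z\|^2)$.

Put $D_t=\mathbb E\|\theta_t-\theta_r^*\|^2$. Strong convexity and the inequality $2|\langle Z,v\rangle|\le\frac\mu2\|v\|^2+\frac2\mu\|Z\|^2$ give
$$D_{t+1}\le\varrho D_t-\eta\,\mathbb E\Delta(\theta_t)+3\eta^2V(a)+3\eta\|Z\|^2/\mu .$$
Multiply by $\varrho^{n-1-t}$ and sum over $t<n$. We have $\varrho^n\le2^{-p}$, $\mu D_0\le e_0$ and $\eta\sum_t\varrho^{n-1-t}=2(1-\varrho^n)/\mu\ge1/\mu$. Convexity of $\Delta$ concludes the proof. ∎

### A.3 Releasing a Gradient

**Lemma A.3.** Suppose that $w^\top M^{-1}w\le1$ almost surely and that $n\,\mathbb E[ww^\top]\preceq M$. Then $\mathrm{Gauss}(w,M,n)$ uses at most $4nK$ copies of $w$, and its output is within total variation $2n2^{-p}$ of $\mathcal N(\mathbb Ew,(2\tau/n)^2M)$.

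*Proof.* Replacing $w,x,\bar x$ by $M^{-1/2}w,M^{1/2}x,M^{1/2}\bar x$, we may assume $M=I$. Put $\lambda=n/(2\tau)$ and $\pi=\mathcal N(\lambda\mathbb Ew,I)$. We must show that the law of the last $x$ is close to $\pi$. We ignore the cap on the Poisson numbers until the end.

*Step 1: an invariant law.* Condition on $\bar x$ and define
$$\psi(t)=\mathbb E\chi(t+g),\qquad\Psi(x)=n\,\mathbb E_w\psi(\langle w,x-\bar x\rangle),\qquad\tilde\pi(x)\propto\exp\big(-\tfrac12\|x\|^2+\Psi(x)\big).$$
Let $P$ be the law of $w$ and $\varphi$ the standard normal density. Given $x$, the kept pairs $(w_i,y_i)$ form a Poisson process with intensity
$$nP(dw)\,\chi(y)\,\varphi(y-\langle w,x-\bar x\rangle)\,dy,$$
whose total mass is $\Psi(x)$. As a function of $x$, their likelihood is therefore proportional to
$$\exp(-\Psi(x))\prod_{i\text{ kept}}\varphi(y_i-\langle w_i,x-\bar x\rangle).$$
Under the prior $\tilde\pi$, the two factors containing $\Psi$ cancel. The posterior is then exactly the Gaussian from which the algorithm redraws $x$. Hence each round leaves $\tilde\pi$ invariant.

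We have $\psi'(t)=\mathbb P[|t+g|\le\tau]/(2\tau)$, so $|\psi''|\le1/2$. Consequently $\nabla^2\Psi\preceq\frac n2\mathbb E[ww^\top]\preceq\frac12I$, and $\tilde\pi$ is $\frac12$-strongly log-concave.

*Step 2: $\tilde\pi$ is close to $\pi$.* Let $Y=\langle w,x-\bar x\rangle+g$. Then
$$\nabla\log(\pi/\tilde\pi)(x)=\lambda\mathbb Ew-\nabla\Psi(x)=\lambda\,\mathbb E_{w,g}\big[w\,\mathbf 1\{|Y|>\tau\}\big].$$
By (F1) and Jensen's inequality,
$$\mathbb E_{\bar x}\,\mathrm{KL}(\pi\|\tilde\pi)\le\lambda^2\,\mathbb P[|Y|>\tau],$$
where $x\sim\pi$, $w$, $g$ and $\bar x$ are independent. With $w_1,\dots,w_n$ the copies that define $\bar x$,
$$Y=\big(\langle w,x-\lambda\mathbb Ew\rangle+g\big)+\frac1{2\tau}\sum_{i=1}^n\langle w,\mathbb Ew-w_i\rangle .$$

Condition on $w$. The first term is a centred Gaussian of variance at most $2$. It exceeds $\tau/2$ in absolute value with probability at most $2\exp(-\tau^2/16)$. The summands in the second term are independent, centred and bounded by $2$, and their total variance is at most $1$. By Bernstein's inequality, their sum exceeds $\tau^2$ in absolute value with probability at most $2\exp(-0.3\tau^2)$. Since $\tau^2=32p$,
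$$\mathbb E_{\bar x}\,\mathrm{KL}(\pi\|\tilde\pi)\le n^2\exp(-2p).$$

*Step 3: mixing.* Fix $\bar x$. In a given round, let $W$ be the matrix whose rows are all the drawn $w_i$, and let $\Lambda=\|W\|_{\rm op}^2$. This matrix is independent of $x$. The round depends on $x$ only through $y=W(x-\bar x)+g$.

Given $W\ne0$, the vector $y$ can be simulated from $x'=x+\Lambda^{-1/2}g'$, as
$$W(x'-\bar x)+(I-WW^\top/\Lambda)^{1/2}g .$$
If $W=0$, then $y$ is independent of $x$. By the chain rule, data processing and (F1), a round thus multiplies the KL divergence to $\tilde\pi$ by at most $\mathbb E[2\Lambda/(1+2\Lambda)]$.

Applying (F2) conditionally on the Poisson number gives $\mathbb E\Lambda\le2+\log d$. By concavity, the factor is at most $1-1/(5+2\log d)$.

For the initial law $\nu_0=\mathcal N(\bar x,I)$, we have
$$\|\nabla\log(\nu_0/\tilde\pi)\|=\|\bar x-\nabla\Psi\|\le2\lambda\le n.$$
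So $\mathrm{KL}(\nu_0\|\tilde\pi)\le n^2$ by (F1). After $K$ rounds, the divergence is at most $n^2\exp(-2p)$.

*Conclusion.* By Pinsker's and Jensen's inequalities, Steps 2 and 3 each contribute at most $n\exp(-p)/\sqrt2$ in total variation. The cap is exceeded with probability at most $\exp(-nK)$, by the Poisson Chernoff bound. The sum of these three errors is at most $2n2^{-p}$. ∎

Let $\omega_n=2\tau B/n\le91\sqrt p\,\beta R/n$. Let $\mathcal Z_n$ be the law of
$$Z=Z'+Z'',\qquad Z'=\sqrt2\,\omega_n\sum_{i=1}^nX_{\xi_i}^\top g_i,\qquad Z''=4\sqrt p\,\omega_n\,g,\tag{3}$$
where the $\xi_i\sim\mathcal D_r$ are independent. Given the $\xi_i$, we have $Z\sim\mathcal N(0,\omega_n^2M)$. The law $\mathcal Z_n$ does not depend on $\mathcal D_f$, and
$$\mathbb E\|Z\|^2\le\omega_n^2(2nk+16pd).\tag{4}$$

**Lemma A.4.** For fixed $a$, the output of $\mathrm{Release}(a,n)$ is within total variation
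$$(2n+d)2^{-p}+n\,\mathbb E_\xi\Big(\frac{\|X_\xi(a-\theta^*)\|}{8R}\Big)^p$$
of $\nabla\mathcal L_r(a)+Z$, where $Z\sim\mathcal Z_n$.

*Proof.* Let $\Sigma=\mathbb E[X_\xi^\top X_\xi]$ and $A=n\Sigma+8pI$. The matrix $A^{-1/2}(M/2)A^{-1/2}$ has mean $I$. It is the sum of the matrices $A^{-1/2}X_{\xi_i}^\top X_{\xi_i}A^{-1/2}$ and of $8p$ copies of $A^{-1}$, each of which is at most $I/(8p)$. By (F2), $M\succeq n\Sigma$ except with probability $d2^{-p}$.

Since $w=X_\xi^\top v$ with $\|v\|\le1$, we have $\|w\|\le1$ and $\mathbb E[ww^\top]\preceq\Sigma$. Also $M\succeq I$. When $M\succeq n\Sigma$, Lemma A.3 therefore puts the output within $2n2^{-p}$ of a Gaussian with covariance $\omega_n^2M$ and mean $G^*+\mu(a-\theta^*)+B\,\mathbb Ew$.

Without clipping, this mean would be $\nabla\mathcal L_r(a)$. Clipping moves it by at most
$$\mathbb E_\xi\big(\beta\|X_\xi(a-\theta^*)\|-B\big)_+\le B\,\mathbb E_\xi\big(\|X_\xi(a-\theta^*)\|/(8R)\big)^p.$$
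Now apply (F4), using $B/\omega_n\le n$. ∎

Call a random point $a$ *tame* if $\|X_\xi(a-\theta^*)\|_{L^p}\le4R$ for an independent $\xi\sim\mathcal D_r$. For a tame point, the error in Lemma A.4 has expectation at most $(3n+d)2^{-p}$.

### A.4 Constructing the Anchor

Replace $\varepsilon$ by $\min\{\varepsilon,1/2\}$, which changes only constants. Line 2 of RAU uses Option A if $\varepsilon^{-2}\le\kappa$, and Option B otherwise.

**Option A.** Let $\gamma=\varepsilon\sigma/(2\sqrt p)$ and $n_0=\lceil4000p^3k\kappa/\varepsilon^2\rceil$. Run $\mathrm{SGD}(\theta^*,G^*,n_0)$ independently $8p$ times. Select an output that is within $2\gamma/3$ of more than half of the outputs, or any output if there is none. This is the selection rule of Nemirovski and Yudin (1983). Let $\hat\theta$ be the projection of the selected point onto $\mathbb B(\theta^*,R)$.

**Option B.** Let $n_1=\lceil10^6p^2k\kappa^2\rceil$ and $\eta=\mu/(72p\beta^2)$. Start at $\theta^*$ and run $p$ epochs. In each epoch, let $b$ be the current point, set $G=\mathrm{Release}(b,n_1)$, and take $\lceil2/(\eta\mu)\rceil$ steps $\theta\leftarrow\theta-\eta\widetilde\nabla_{b,G}(\theta,\xi)$. Let $\hat\theta$ be the last point.

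**Lemma A.5.** Line 2 of RAU uses $\tilde O(k\kappa\min\{\kappa,\varepsilon^{-2}\})$ samples. Its output $a$ is within negligible total variation of a tame point $a^\circ$. Moreover, $a^\circ\approx_{\varepsilon,\delta_0}a^{\rm ref}$ for a random point $a^{\rm ref}$ whose law does not depend on $\mathcal D_f$.

*Proof.* The sample count follows from the definitions. Note also that $\|X_\xi\,\sigma g\|_{L^p}\le\sigma\sqrt{pk}=R$, by (F3).

*Option A.* Take $a^\circ=a$, which is tame because $\|\hat\theta-\theta^*\|\le R$. We have $\gamma^2=\varepsilon^2R^2/(4kp^2)$. By Lemma A.2, (2) and strong convexity, the mean squared distance of each run to $\theta_r^*$ is at most
$$2^{1-p}e_0/\mu+12p\kappa R^2/n_0\le(\delta_0+0.012)\gamma^2\le\gamma^2/36 .$$
Each run is thus within $\gamma/3$ of $\theta_r^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs are, except with probability $2^{-p}$. On this event the selected point is within $\gamma$ of $\theta_r^*$, and so is its projection. Applying (F4) conditionally on $\hat\theta$ gives
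$$a\approx_{\varepsilon,\,2^{1-p}}a^{\rm ref}:=\theta_r^*+\sigma g.$$

*Option B.* Define the *ideal chain* by replacing each released gradient with $\nabla\mathcal L_r(b)+Z$, using an independent $Z\sim\mathcal Z_{n_1}$ in each epoch. Its transitions do not depend on $\mathcal D_f$. Let $a^\circ$ and $a^{\rm ref}$ be its last point plus $\sigma g$, when it starts at $\theta^*$ and at $\theta_r^*$ respectively. One step reads
$$\theta^+=\theta-\eta\big(\nabla\mathcal L_r(\theta)+Z+\zeta\big),$$
where $\zeta$ is $\nabla f_\xi(\theta)-\nabla f_\xi(b)$ minus its conditional mean.

*(i) The ideal chain started at $\theta^*$ is tame.* Split $Z$ as in (3). We track the response to the isotropic part through $q_0=0$ and $q^+=(1-\eta\mu)q-\eta Z''$. Each $q_t$ is a linear combination of the vectors $Z''$, with deterministic coefficients whose absolute values sum to at most $1/\mu$. By (F3),
$$\|X_\xi q_t\|_{L^p}\le\bar q:=4p\,\omega_{n_1}\sqrt k/\mu,\qquad\|Z'\|_{L^p}\le\omega_{n_1}\sqrt{2pn_1k}.$$
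The choice of $n_1$ gives $\beta\bar q\le0.001\mu R$ and $\|Z'\|_{L^p}\le0.13\mu R$. We will use only that
$$\beta\bar q+\|Z'\|_{L^p}\le\mu R/2.\tag{5}$$

The remainder $y=\theta-\theta_r^*-q$ evolves as
$$y^+=\big[y-\eta\nabla\mathcal L_r(\theta_r^*+y)\big]-\eta\,\mathbb E_\xi\big[\nabla f_\xi(\theta_r^*+y+q)-\nabla f_\xi(\theta_r^*+y)\big]-\eta Z'-\eta\zeta .$$
We show by induction that $\|y_t\|_{L^p}\le R$. This holds at $t=0$ by Lemma A.1. Suppose that it holds up to the current step. By (F5), Jensen's inequality and (5), the first three terms together have $L^p$ norm at most $(1-\eta\mu/2)R$. Since $b$ is itself an iterate,
$$\|\zeta\|_{L^p}\le2\beta\|X_\xi(\theta-b)\|_{L^p}\le2\beta(2R+2\bar q)\le6\beta R .$$
Then (F3) gives
$$\|y^+\|_{L^p}^2\le(1-\eta\mu/2)R^2+36p\eta^2\beta^2R^2=R^2.$$

It follows that $\|X_\xi(\theta_t-\theta^*)\|_{L^p}\le2R+\bar q\le3R$. So all iterates are tame, and so is $a^\circ$. Couple the real and ideal chains epoch by epoch, using Lemma A.4. They differ with probability at most $p(3n_1+d)2^{-p}$, which is negligible.

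*(ii) The ideal chain forgets its start.* Run two ideal chains with the same samples and noises. Let $D$ be their mean squared distance, and $D_b$ its value at the start of the current epoch. The difference of their terms $\zeta$ is conditionally centred and has second moment at most $2\beta^2(D+D_b)$. Therefore
$$D^+\le(1-\eta\mu)^2D+2\eta^2\beta^2(D+D_b)\le(1-\eta\mu)D+\tfrac{\eta\mu}{36}D_b .$$
At the end of the epoch, $D\le(\exp(-2)+1/36)D_b\le D_b/4$. After $p$ epochs, the mean distance is at most $2^{-p}R$. By (F4), the total variation distance between $a^\circ$ and $a^{\rm ref}$ is at most $2^{-p}\sqrt{kp}\le\delta_0$. ∎

### A.5 Proof of Theorem 4.1

We assume here that Algorithm 3 solves its linear systems exactly. Appendix B removes this assumption and counts passes and arithmetic.

The number of samples follows from Lemmas A.3 and A.5 and the choice of $n$.

For a point $b$, let $\Phi(b)$ be the projection onto $\mathbb B(0,L/\mu)$ of $\mathrm{SGD}(b,\nabla\mathcal L_r(b)+Z,n)$, with an independent $Z\sim\mathcal Z_n$. This randomized map does not depend on $\mathcal D_f$. By Lemmas A.4 and A.5, the output of RAU is within total variation $\delta_0$ of $\Phi(a^\circ)$.

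*Certificate.* Set $\mathcal A(\mathcal D_r)=\Phi(a^{\rm ref})$. Post-processing gives $\Phi(a^\circ)\approx_{\varepsilon,\delta_0}\mathcal A(\mathcal D_r)$. Since $\exp(\varepsilon)\le2$, we obtain $\mathrm{RAU}\approx_{\varepsilon,3\delta_0}\mathcal A(\mathcal D_r)$, and $3\delta_0\le\delta$.

*Utility.* Tameness and (2) give $\mathbb EV(a^\circ)\le25\beta^2R^2$. We also have $\beta^2R^2/\mu=4\kappa^2ue$. By Lemma A.2 and (4), for an absolute constant $C$,
$$\mathbb E\Delta(\Phi(a^\circ))\le2^{-p}e_0+C\kappa^2ue\Big(\frac{pk}n+\frac{p^2d}{n^2}\Big).$$
This is at most $e/2$ when $C_1$ is large enough. Since $0\le\Delta\le2e_0$ on the ball, passing to the real output adds at most $2e_0\delta_0\le e/2$. ∎

Corollary 4.2 follows by taking $\varepsilon=0$, $r_f=m/N$ and $u=m^2/N$, and adding $m$ passes for the forget gradient.

### A.6 Proof of Theorem 4.3

We use the hypercube method of Assouad (1983), with a different forget distribution for each coordinate.

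**Reductions.** Rescale so that $\mu=L=1$. It suffices to prove, for $T\ge\kappa$, that on some instance
$$\mathbb E\Delta\gtrsim\min\Big\{\frac1T,\ \kappa^2r_f^2\Big(\frac kT+\frac d{T^2}\Big)\Big\}.\tag{6}$$
Indeed, if $T<\kappa$, apply (6) with both $T$ and $\kappa$ replaced by $\max\{T,2\}$. This only shrinks the class and allows more samples, and it gives $\mathbb E\Delta\gtrsim\min\{1/T,dr_f^2\}$.

Put $r=\min\{r_f,1/\kappa\}$. Replacing $r_f$ by $r$ does not change the right side of (6). Let $c_0=10^{-4}$ and $b=\kappa-1\ge\kappa/2$. Let $H$ be the Huber function, equal to $\frac b2\|t\|^2$ for $\|t\|\le1/b$ and to $\|t\|-\frac1{2b}$ otherwise. It is convex, $1$-Lipschitz and $b$-smooth.

**Retain distributions.** We give two constructions. Each uses the first $D$ coordinates and has a parameter $\vartheta\in\mathbb R^D$.

With probability $1/2$, a sample is linear, with $f_\xi(\theta)=-\langle z,\theta\rangle$. The coordinates of $z$ are independent and equal to $\pm D^{-1/2}$ with probabilities $\frac12\pm\sqrt D\,\vartheta_i$.

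Otherwise it is a *curvature sample*. The law of a curvature sample has a base version and, for each $j\le D$, a $j$-perturbed version.

- *Construction I.* Let $D=d$, $h=0$ and $\gamma=c_0\kappa/T$. In the base version, $f_\xi=0$. In the $j$-perturbed version, $f_\xi(\theta)=H(\theta_j)$ with probability $2\gamma/b$, and $f_\xi=0$ otherwise.
- *Construction II.* Let $J=\lfloor b\rfloor$, $D=kJ\in[k\kappa/4,d]$, $h=b/(4J)\le1/2$ and $\gamma=c_0\sqrt{\kappa/T}$. Split the coordinates into $J$ blocks of size $k$. Choose a block uniformly, and select each of its coordinates independently with probability $1/2$. Let $X$ extract the selected coordinates, with zero rows for the others, and set $f_\xi(\theta)=H(X\theta)$. In the $j$-perturbed version, the selection probability of coordinate $j$ is $\frac12+2J\gamma/b$.

All these samples satisfy Assumption 3.1. Wherever all Huber terms are in their quadratic range,
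$$\mathcal L_r(\theta)=\tfrac12\|\theta\|^2-\langle\vartheta,\theta\rangle+\tfrac12\sum_{i\le D}h_i\theta_i^2.\tag{7}$$
Here $h_i=h$ for all $i$, except that $h_j=h+\gamma$ in the $j$-perturbed version. Set
$$s=c_0\min\{(TD)^{-1/2},\ \gamma r\},\qquad A=\frac1{1-r_f}+h .$$

Fix $j$, and fix $\vartheta_i\in\{0,s\}$ for all $i\ne j$. Consider three retain distributions:

- $P_0$ is the base version with $\vartheta_j=0$.
- $P_1$ is the base version with $\vartheta_j=s$.
- $P'$ is the $j$-perturbed version with $\vartheta_j=s(A+\gamma)/A\le2s$.

**The samples barely distinguish them.** We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\|\mathrm{Ber}(\frac12))\le4x^2$.

Moving $\vartheta_j$ from $0$ to at most $2s$ costs at most $16TDs^2\le16c_0^2$ in KL divergence over $T$ samples. This is at most $3c_0$ in total variation.

In Construction I, the curvature perturbation costs at most $T\gamma/b\le2c_0$ in total variation. In Construction II, it costs at most $\frac T{2J}\cdot4(2J\gamma/b)^2\le16c_0^2$ in KL divergence. Hence
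$$\mathrm{TV}(P'^{\otimes T},P_0^{\otimes T})\le6c_0,\qquad\mathrm{TV}(P'^{\otimes T},P_1^{\otimes T})\le9c_0.\tag{8}$$

**Matching the trained models.** Let $Q_0$ be the forget distribution concentrated on $f_\xi=0$. Let $Q_j$ be concentrated on $f_\xi(\theta)=-\alpha\theta_j$, where
$$\alpha=\frac{1-r_f}{r_f}\,v,\qquad v=\frac{s(A+\gamma)}\gamma .$$
This is admissible, because $\alpha\le2s/(\gamma r_f)\le1$.

According to (7), the $j$-th coordinate of the trained model is
$$\theta_j^*=\frac{\vartheta_j+v}{(1-r_f)^{-1}+h_j}$$
under $Q_j$, and the same expression without $v$ under $Q_0$. Substituting, we find:

- The instances $(P_0,Q_j)$ and $(P',Q_j)$ both have $\theta_j^*=s/A+s/\gamma$.
- The instances $(P',Q_0)$ and $(P_1,Q_0)$ both have $\theta_j^*=s/A$.

The other coordinates of $\theta^*$ agree in all four instances.

We must check that (7) is valid at these points, and at the retain minimizers computed from it. Their $j$-th coordinate lies in $[0,2s/\gamma]$, with $2s/\gamma\le2c_0/\kappa$. Their other coordinates lie in $[0,s]$. In Construction I, only the $j$-th coordinate enters a Huber term. In Construction II, $\sqrt k\,s\le2c_0/\sqrt{T\kappa}\le2c_0/\kappa$. So every Huber argument has norm at most $4c_0/\kappa<1/b$. These points are therefore stationary for the true objectives, and they are the true minimizers.

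**Chaining the instances.** For a set $S$, write $\Pi(P,Q)=\mathbb P[\mathcal U(P,Q)\in S]$. Applying Definition 3.2 twice gives
$$\Pi(P,Q)\le8\,\Pi(P,Q')+4\delta\qquad\text{for all }P,Q,Q'.$$
Within each matched pair of instances, the inputs of the algorithm differ only in the retain samples. Using (8),
$$\begin{aligned}
\Pi(P_0,Q_0)&\le8\,\Pi(P_0,Q_j)+4\delta\\
&\le8\,\Pi(P',Q_j)+48c_0+4\delta\\
&\le64\,\Pi(P',Q_0)+48c_0+36\delta\\
&\le64\,\Pi(P_1,Q_0)+624c_0+36\delta\ \le\ 64\,\Pi(P_1,Q_0)+\tfrac12 .
\end{aligned}\tag{9}$$

**Summing over coordinates.** The $j$-th coordinate of $\theta_r^*$ is $0$ under $P_0$, and $s/(1+h)\ge2s/3$ under $P_1$. Take $S=\{\theta:\theta_j<s/3\}$. By (9),
$$[1-\Pi(P_0,Q_0)]+\Pi(P_1,Q_0)\ge1/128 .$$
Now draw $\vartheta$ uniformly from $\{0,s\}^D$, and use the base version with forget distribution $Q_0$. Each of the $D$ coordinates of the output is then wrong by at least $s/3$ with probability at least $1/256$. Since $\Delta(\theta)\ge\frac12\|\theta-\theta_r^*\|^2$, some $\vartheta$ satisfies
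$$\mathbb E\Delta\gtrsim Ds^2\gtrsim\min\{1/T,\ D\gamma^2r^2\}.$$
Construction I gives $\min\{1/T,\ \kappa^2r^2d/T^2\}$, and Construction II gives $\min\{1/T,\ \kappa^2r^2k/T\}$. The larger of the two yields (6). ∎

*Proof of Corollary 4.4.* Suppose that an algorithm reaches risk $e$ with $T$ samples. The condition on $e$ rules out $T\le1$, and it rules out the middle term in Theorem 4.3. Hence either $T\ge ce_0/e$, or both $T\ge ck\kappa^2u$ and $T^2\ge c\kappa^2du$. This is the lower bound.

For the upper bound, take the better of RAU and retraining. If $u\ge1$, the additive term of Theorem 4.1 is at most $k\kappa^2u$. If $k\min\{\kappa,\varepsilon^{-2}\}=O(1)$, it is $O(\kappa)=O(\kappa\sqrt{du})$, because $du\ge1$. ∎

**Remark A.6 (Sampled forget sets).** Suppose that, besides $\theta^*$ and $T\ge1$ retain samples, the algorithm sees only $T_f$ samples from $\mathcal D_f$. Use the base version of Construction I with
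$$s=c_0\min\{(Td)^{-1/2},\ r_f(1+T_f)^{-1/2}\}.$$
Let $Q$ and $Q'$ be supported on the two losses $-\iota\theta_j$, $\iota=\pm1$, with $\mathbb E\iota=s(1-r_f)/r_f$ and $\mathbb E\iota=0$ respectively. The instances $(P_0,Q)$ and $(P_1,Q')$ have the same trained model, and their samples are within $4c_0$ in total variation. The conclusion of (9) follows as before. Hence, on some instance,
$$\mathbb E\Delta\gtrsim e_0\min\{1/T,\ dr_f^2/(1+T_f)\}.$$

## B Run Time of RAU

Apart from the Gaussian draws and linear systems in Algorithm 3, RAU makes $O(1)$ passes per sample. We show that these remaining steps cost only a polylogarithmic factor more. This completes the proof of Theorem 4.1.

**Reduction to linear systems.** A vector $z\sim\mathcal N(0,M)$ costs $n$ passes, as in (3). The initial point is $\bar x+M^{-1}z$. Let $S=\sum_{i\text{ kept}}w_iw_i^\top$, and let the $g_i$ be the noises in the $y_i$. Following Papandreou and Yuille (2010), the redraw can be written
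$$x^+=(M+S)^{-1}\Big(Sx+\sum_{i\text{ kept}}w_i(g_i+g_i')+z\Big),\tag{10}$$
with fresh $g_i'$ and $z$. Given the kept pairs, this vector has the required mean and the required covariance $(M+S)^{-1}$.

**Solving the systems.** Each system matrix is $16pI$ plus a sum of $m\le4nK$ positive semidefinite matrices. Each summand has norm at most $2$ and can be applied with at most one pass. Solving the system thus amounts to minimizing an average of $m$ quadratics with condition number $O(m)$.

Write $\|v\|_M^2=v^\top Mv$. SVRG started at $0$ (Johnson and Zhang, 2013) reaches expected relative error $\gamma$ in this norm after $O(m\log(m/\gamma))$ steps. Each step takes $O(1)$ passes and $O(d)$ arithmetic operations.

**Preserving the certificate.** Run the exact and approximate versions of Algorithm 3 with the same samples, Gaussian variables and uniform variables for selection. The map $(M+S)^{-1}S$ is non-expansive in $\|\cdot\|_M$. By (10), the exact iterates therefore satisfy $\mathbb E\|x\|_M=O(nK+K\sqrt d)$.

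For the same reason, solver errors accumulate at most additively while the two runs keep the same indices. For $\gamma\le1/K$, the expected $M$-distance between the runs, up to their first disagreement, is thus at most $\gamma\,\mathrm{poly}(n,K,d)$. The same bound holds for their two values of $\bar x$.

The function $\chi$ is $1$-Lipschitz, and $|\langle w,v\rangle|\le\|v\|_M$. So the probability that the runs ever keep different indices is also at most $\gamma\,\mathrm{poly}(n,K,d)$.

Finally, add an independent $\mathcal N(0,(2\tau/n)^2M)$ vector to the output of each run. By (F4), the two outputs are now within $\gamma\,\mathrm{poly}(n,K,d)$ in total variation. We can make this at most $2^{-p}$ with $\log(1/\gamma)=O(p)$.

This implementation adds $2^{-p}$ to the error in Lemma A.4 and multiplies $\omega_n$ by $\sqrt2$. Inequality (5) still holds, and the rest of Appendix A changes only in absolute constants. Each call to $\mathrm{Release}(\cdot,n)$ takes $\tilde O(n)$ passes and $\tilde O(nd)$ further operations. ∎
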